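# A Short Convergence Proof for the Generalized Explicit Method for Split Feasibility and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Ugwunnadi, Jolaoso and Okeke for the generalized split feasibility problem in uniformly smooth and 2-uniformly convex Banach spaces. The theorem is false as printed. We prove it with two conditions that its original proof uses but its statement omits: the resolvent parameters stay away from zero, and the relaxed mapping $T_\lambda$ is quasi-nonexpansive with $\lambda>0$. Counterexamples show that neither condition can be dropped. An exact identity for dual averages reduces the proof to one inequality, which gives boundedness, vanishing residuals and convergence together. No lemma on real sequences, case distinction or variational characterization of the projection is needed.

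**Keywords:** demigeneralized mapping; split feasibility; Halpern iteration; strong convergence; Banach spaces

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Let $B:E_1\to E_2$ be a bounded linear operator between real Banach spaces. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set that $B$ maps into another. Takahashi, Xu and Yao [2] replaced the two sets by the zeros of a maximal monotone operator $A$ and the fixed points of a mapping $U$. With a further mapping $T$, the problem is

$$\text{find}\quad x\in\Gamma:=F(T)\cap A^{-1}(0)\cap B^{-1}(F(U)).\tag{1}$$

In Banach spaces, Ansari and Rehan [3] gave a weakly convergent method, and Zi, Ma and Du [4] gave a strongly convergent one. Ugwunnadi, Jolaoso and Okeke [5] then proposed scheme (3) below, whose stepsize is self-adaptive. Their Theorem 1 asserts that it converges strongly.

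The proof in [5] first establishes boundedness. It then treats two cases, using the sequence lemmas of Xu [6] and Maingé [7], a convexity gauge, Alber's inequality and the variational characterization of the generalized projection [8]. The closest general results are those of Nilsrakoo and Saejung [9] and of Aoyama, Kimura and Kohsaka [10]. Theorem 4.1 of [10] covers Halpern iterations of strongly relatively nonexpansive sequences with a constant anchor. Its proof also rests on both sequence lemmas and on the two tools from [8]. Saejung and Yotkaew [11] combine the sequence arguments into one lemma, which shortens applications but must itself be proved. Barros et al. [12] give a short level-crossing argument for Halpern iterations in $\mathbb R^n$.

**Question A:** Can the convergence of (3) be proved directly, without these tools?

We answer yes, once the statement is corrected. The printed theorem allows all resolvent parameters $\mu_n>0$, all relaxation parameters $\lambda\in[0,1)$, and all $(\eta,0)$-demigeneralized mappings $T$ with $\eta\le\lambda$. Section 4 shows that it is false in this generality. We add conditions (C4) and (C5) below. The proof in [5] invokes (C4) in its Remark 2, and needs (C5) when it passes to the limit in the resolvent inclusion. All other hypotheses are kept or weakened; in particular, $B$ need not be bijective. We read "demiclosed at zero" and the constant $s$ in the way that proof uses them.

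Our argument has two ingredients. The first is an exact identity for dual averages, known in statistics as the Bregman bias–variance decomposition (see [13]). It handles every averaging step of the scheme, including the anchoring step. The second is to examine only the indices at which the distance to the solution falls by less than $\varepsilon\alpha_n$. Examining indices of failed descent is Maingé's idea [7], and versions with a tolerance occur in [11,14]. The identification of the limit by weak lower semicontinuity and minimality is familiar from Tikhonov regularization. Our contribution is to combine these ideas in the single inequality (7), which replaces the tools listed above.

## 2. Preliminaries

Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space. Then $E$ is reflexive, and the normalized duality mapping $J:E\to E^*$ is bijective and uniformly continuous on bounded sets [15]. We use 2-uniform convexity in its standard form [16]: for some $c>0$,

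$$\|x+y\|^2+2c\|x-y\|^2\le2\|x\|^2+2\|y\|^2\qquad(x,y\in E).$$

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge0$. The generalized projection $\Pi_Cu$ is the minimizer of $\phi(\cdot,u)$ over $C$. We write $J$ and $\phi$ in both $E_1$ and $E_2$.

The following identities and bounds are known. We include their proofs.

**Lemma 1.** *For $x,y,z\in E$:*

(i) $\phi(z,y)=\phi(z,x)+\phi(x,y)-2\langle x-z,Jx-Jy\rangle$;

(ii) *if $Jm=\tau Jx+(1-\tau)Jy$, then*
$$\phi(z,m)=\tau[\phi(z,x)-\phi(m,x)]+(1-\tau)[\phi(z,y)-\phi(m,y)];$$

(iii) $c\|x-y\|^2\le\phi(x,y)\le c^{-1}\|Jx-Jy\|^2$.

**Proof.** Expanding gives (i). For (ii), the expression
$$\phi(z,x)-\phi(m,x)=\|z\|^2-\|m\|^2-2\langle z-m,Jx\rangle$$
is affine in $Jx$ and equals $\phi(z,m)$ at $x=m$.

For (iii), $\phi(x+y,2y)\ge0$ says that $\|x+y\|^2\ge4\|y\|^2+4\langle x-y,Jy\rangle$. Inserting this in the definition of $c$ gives the lower bound. Then (i) with $z=y$ gives
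$$\phi(x,y)\le2\|x-y\|\|Jx-Jy\|-c\|x-y\|^2\le c^{-1}\|Jx-Jy\|^2.\qquad\square$$

**Definition 1.** A mapping $T:E\to E$ with $F(T)\ne\emptyset$ is *$(\eta,0)$-demigeneralized* [17], where $\eta<1$, if
$$2\langle x-z,Jx-JTx\rangle\ge(1-\eta)\phi(x,Tx)\qquad(x\in E,\ z\in F(T)).$$
By Lemma 1(i), this is equivalent to
$$\phi(z,Tx)\le\phi(z,x)+\eta\,\phi(x,Tx).\tag{2}$$
We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

For a maximal monotone $A:E\to2^{E^*}$ and $\mu>0$, the resolvent $Q_\mu=(J+\mu A)^{-1}J$ is single-valued and defined on all of $E$ [18]. By definition, $(Jx-JQ_\mu x)/\mu\in AQ_\mu x$.

**Lemma 2.** (i) *If $0\in Az$, then $\phi(z,Q_\mu x)\le\phi(z,x)-\phi(Q_\mu x,x)$.*

(ii) *If $q_n\rightharpoonup q$, $\xi_n\in Aq_n$ and $\xi_n\to0$, then $0\in Aq$.*

**Proof.** Monotonicity gives $\langle Q_\mu x-z,Jx-JQ_\mu x\rangle\ge0$, so (i) follows from Lemma 1(i). For (ii), whenever $\xi\in Ay$ we have $\langle q-y,-\xi\rangle=\lim\langle q_n-y,\xi_n-\xi\rangle\ge0$. Now use maximality. $\square$

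## 3. Results

Let $E_1,E_2$ be uniformly smooth and 2-uniformly convex real Banach spaces. Fix any constants $\alpha,s>0$ such that
$$\alpha\|x-y\|^2\le\phi(x,y)\ \text{ on }E_2,\qquad\phi(x,y)\le s^2\|Jx-Jy\|^2\ \text{ on }E_1.$$
They exist by Lemma 1(iii). The second inequality is the property of $s$ used in estimate (19) of [5].

**Theorem 1.** *Let $A:E_1\to2^{E_1^*}$ be maximal monotone, and let $B:E_1\to E_2$ be bounded and linear. Let $T:E_1\to E_1$, and let $U:E_2\to E_2$ be $(\theta,0)$-demigeneralized with $\theta<1$. Suppose that $I-T$ and $I-U$ are demiclosed at zero and that the set $\Gamma$ in (1) is nonempty. Put $T_\lambda=J^{-1}((1-\lambda)J+\lambda JT)$. Given $x_1\in E_1$ and $u_n\to u$ in $E_1$, define*

$$\begin{cases}w_n=J^{-1}(Jx_n-\gamma_ng_n),\qquad g_n=B^*(JBx_n-JUBx_n),\\ \bar x_{n+1}=J^{-1}\big(\beta_nJw_n+(1-\beta_n)JT_\lambda Q_{\mu_n}w_n\big),\\ y_n=J^{-1}\big(t_nJx_n+(1-t_n)J\bar x_{n+1}\big),\\ x_{n+1}=J^{-1}\big(\alpha_nJu_n+(1-\alpha_n)JQ_{\mu_n}y_n\big).\end{cases}\tag{3}$$

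*Write $r_n=Bx_n-UBx_n$ and assume:*

(C1) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *for a fixed $a>0$, whenever $r_n\ne0$,*
$$a\le\gamma_n\le\frac{\alpha(1-\theta)\|r_n\|^2}{s^2\|g_n\|^2}-a,$$
*while $\gamma_n\ge0$ is arbitrary if $r_n=0$;*

(C3) *$\{t_n\}$ and $\{\beta_n\}$ lie in a compact subinterval of $(0,1)$;*

(C4) *$\lambda>0$, and $\phi(z,T_\lambda x)\le\phi(z,x)$ for all $x\in E_1$ and $z\in F(T)$;*

(C5) *$\inf_n\mu_n>0$.*

*Then $\{x_n\}$ converges strongly to $\Pi_\Gamma u$.*

**Remark 1.** Condition (C4) holds for every $(\eta,0)$-demigeneralized $T$ with $\eta\le0$ and every $\lambda\in(0,1]$, by (2) and Lemma 1(ii). If $E_1$ is a Hilbert space, it holds whenever $0<\lambda\le1-\eta$, because
$$\|T_\lambda x-z\|^2\le\|x-z\|^2-\lambda(1-\eta-\lambda)\|x-Tx\|^2.$$

**Proof of Theorem 1.** By demiclosedness and Lemma 2(ii), $\Gamma$ is weakly sequentially closed. Hence the coercive, weakly lower semicontinuous function $\phi(\cdot,u)$ has a minimizer $z$ on $\Gamma$. We prove that $x_n\to z$, which also shows that the minimizer is unique. Put
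$$d(x)=\phi(z,x),\quad d_n=d(x_n),\quad q_n=Q_{\mu_n}w_n,\quad p_n=T_\lambda q_n,\quad v_n=Q_{\mu_n}y_n.$$

*Step 1: the descent inequality.* Let $\kappa=\alpha(1-\theta)$. Since $Bz\in F(U)$,
$$2\langle x_n-z,g_n\rangle\ge(1-\theta)\phi(Bx_n,UBx_n)\ge\kappa\|r_n\|^2.$$
In particular, the denominator in (C2) is nonzero when $r_n\neq0$. In that case, Lemma 1(i) and (C2) give
$$d(w_n)-d_n\le s^2\gamma_n^2\|g_n\|^2-\gamma_n\kappa\|r_n\|^2\le-\frac{a\gamma_n}{\gamma_n+a}\kappa\|r_n\|^2\le-\frac{a\kappa}{2}\|r_n\|^2.\tag{4}$$
If $r_n=0$, then $w_n=x_n$, and the resulting bound is trivial.

For the remaining steps of (3), condition (C4), Lemma 2(i) and Lemma 1(ii) give

$$\begin{aligned}
d(p_n)&\le d(q_n)\le d(w_n)-\phi(q_n,w_n),\\
d(\bar x_{n+1})&=\beta_n[d(w_n)-\phi(\bar x_{n+1},w_n)]+(1-\beta_n)[d(p_n)-\phi(\bar x_{n+1},p_n)],\\
d(y_n)&=t_n[d_n-\phi(y_n,x_n)]+(1-t_n)[d(\bar x_{n+1})-\phi(y_n,\bar x_{n+1})],\\
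d(v_n)&\le d(y_n)-\phi(v_n,y_n),\\
d_{n+1}&=\alpha_n[\phi(z,u_n)-\phi(x_{n+1},u_n)]+(1-\alpha_n)[d(v_n)-\phi(x_{n+1},v_n)].
\end{aligned}$$

Collect the residuals in
$$\begin{aligned}R_n={}&\|r_n\|^2+\phi(q_n,w_n)+\phi(\bar x_{n+1},w_n)+\phi(\bar x_{n+1},p_n)\\&+\phi(y_n,x_n)+\phi(y_n,\bar x_{n+1})+\phi(v_n,y_n)+\phi(x_{n+1},v_n).\end{aligned}\tag{5}$$
Substitute (4) and the first four lines above into the fifth. By (C3), there is a constant $\delta>0$ such that
$$d_{n+1}\le\alpha_n[\phi(z,u_n)-\phi(x_{n+1},u_n)]+(1-\alpha_n)(d_n-\delta R_n).\tag{6}$$

*Step 2: convergence.* Fix $\varepsilon>0$ and let
$$N=\{n:\ d_n-d_{n+1}<\varepsilon\alpha_n\}.$$
This set is infinite, because $d_n\ge0$ and $\sum\alpha_n=\infty$. Subtracting $(1-\alpha_n)d_{n+1}$ from (6) and dividing by $\alpha_n$, we obtain
$$\boxed{\,d_{n+1}+\phi(x_{n+1},u_n)+\frac{1-\alpha_n}{\alpha_n}\,\delta R_n\le\phi(z,u_n)+\varepsilon\qquad(n\in N).}\tag{7}$$

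The right side is bounded, and the three terms on the left are nonnegative. So, along $N$, the sequence $x_{n+1}$ is bounded and $R_n\to0$. By (5) and Lemma 1(iii), along $N$ we have $r_n\to0$, and each of $x_n,w_n,q_n,p_n,\bar x_{n+1},y_n,v_n$ differs from $x_{n+1}$ by $o(1)$ in norm. Uniform continuity of $J$ on bounded sets now gives, along $N$,
$$Aq_n\ni\frac{Jw_n-Jq_n}{\mu_n}\to0,\qquad JTq_n-Jq_n=\frac{Jp_n-Jq_n}{\lambda}\to0.\tag{8}$$
The second limit implies $Tq_n-q_n\to0$, by Lemma 1(iii).

Choose a subsequence of $N$ along which $d_{n+1}$ tends to $\limsup_{n\in N}d_{n+1}$ and $x_{n+1}\rightharpoonup x^*$. Along it, $q_n\rightharpoonup x^*$ and $Bx_n\rightharpoonup Bx^*$. Demiclosedness and Lemma 2(ii) therefore give $x^*\in\Gamma$. Since $Ju_n\to Ju$ and the norm is weakly lower semicontinuous, along this subsequence
$$\liminf\phi(x_{n+1},u_n)\ge\phi(x^*,u)\ge\phi(z,u)=\lim\phi(z,u_n).$$
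Thus (7) yields $\limsup_{n\in N}d_{n+1}\le\varepsilon$.

Pick $n_0\in N$ such that $d_{n+1}\le2\varepsilon$ for all $n\in N$ with $n\ge n_0$. For $n\notin N$ we have $d_{n+1}\le d_n$. By induction, $d_n\le2\varepsilon$ for every $n>n_0$. Hence $d_n\to0$, and $x_n\to z$ by Lemma 1(iii). $\square$

**Remark 2.** Condition (C5) was used only in (8), and (7) gives $\|w_n-q_n\|=O(\sqrt{\alpha_n})$ along $N$. So if the duality mapping of $E_1$ is $\nu$-Hölder on bounded sets, (C5) can be replaced by $\mu_n>0$ and $\alpha_n^{\nu/2}/\mu_n\to0$.

Remark 1 gives the following special case.

**Corollary 1.** *Let $E_1,E_2$ be Hilbert spaces and take $\alpha=s=1$. Let $A,B,U,u_n$ be as in Theorem 1. Let $T$ be $(\eta,0)$-demigeneralized with $I-T$ demiclosed at zero, and let $0<\lambda\le1-\eta$. If $\Gamma\ne\emptyset$ and (C1)–(C3) and (C5) hold, then (3) converges strongly to the metric projection of $u$ onto $\Gamma$.*

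## 4. Examples

These examples show why the statement in [5] has to be corrected. Unless specified otherwise, we take
$$E_1=E_2=\mathbb R,\quad B=U=T=I,\quad A=0,\quad\eta=\theta=0,$$
$$\lambda=\beta_n=t_n=\tfrac12,\quad\mu_n=1,\quad\alpha_n=\tfrac1{n+2}.$$
In every example $\Gamma=\{0\}$, but $x_n\not\to0$.

**Example 1 (condition (C5) cannot be dropped).** Let $Ax=x$, $\mu_n=\alpha_n$ and $u_n=x_1=1$. All iterates are positive, and $Q_{\mu_n}x\ge(1-\alpha_n)x$ for $x\ge0$. Hence
$$x_{n+1}\ge\alpha_n+(1-\alpha_n)^3x_n\ge\alpha_n+(1-3\alpha_n)x_n.$$
By induction, $x_n\ge1/3$ for all $n$.

**Example 2 ($\lambda=0$ fails).** Given $\eta\le0$, the mapping $Tx=x-x/(1-\eta)$ is $(\eta,0)$-demigeneralized. With $\lambda=0$ and $u_n=x_1=1$, we get $x_n=1$ for all $n$.

**Example 3 (every $\eta>0$ fails in some space).** Fix any $\eta,\lambda\in(0,1)$. Put $\tau=\lambda/4$, and choose an integer $m\ge1$ with $(1+1/m)^2<1+\eta$. Let $E_1=E_2=\ell_p^{m+1}$, whose dual is $\ell_q^{m+1}$, with $q>2$ to be chosen. This space is uniformly smooth and 2-uniformly convex [16].

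Let $\sigma$ be the cyclic shift $(\sigma f)_j=f_{j-1}$, with indices modulo $m+1$. Put
$$f_j=1-\frac{\tau j}{m}\quad(0\le j\le m),\qquad h=f+\frac{\rho\sigma f-f}{\tau},\qquad x_1=J^{-1}f.$$

First take $\rho=1$. Then $h_0=0$, and $0<h_j\le1+1/m$ for $j\ge1$. As $q\to\infty$, we have $\|f\|_q^q\to1$, so
$$x_1=\|f\|_q^{2-q}(f_j^{q-1})_j\to(1,0,\dots,0),\qquad\langle x_1,h\rangle\to0.$$
By the choice of $m$, for large $q$,
$$\|h\|_q^2<\|f\|_q^2+\eta\big(\|f\|_q^2-2\langle x_1,h\rangle+\|h\|_q^2\big).\tag{9}$$
Fix such a $q$. Then fix $\rho>1$ so close to $1$ that (9) still holds.

Let $K=\{b\sigma^kf:b>0,\ k\ge0\}$, and define $T$ by
$$JTx=Jx+\frac{\rho\sigma Jx-Jx}{\tau}\quad\text{if }Jx\in K,\qquad Tx=0\quad\text{otherwise}.$$
Then $\|JTx-Jx\|\ge\min\{1,(\rho-1)/\tau\}\|x\|$ for all $x$. Since the space is finite-dimensional and $J$ is continuous, $F(T)=\{0\}$ and $I-T$ is demiclosed at zero.

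Inequality (2) with $z=0$ is trivial when $Jx\notin K$. When $Jx\in K$, it follows from (9) by homogeneity and invariance under $\sigma$. So $T$ is $(\eta,0)$-demigeneralized. With $u_n=0$, scheme (3) becomes
$$Jx_{n+1}=(1-\alpha_n)\rho\,\sigma Jx_n\in K,$$
and therefore $\|x_n\|\to\infty$.

**Example 4 (the two conventions).**

(a) Definition 2 of [5], read literally, requires demiclosedness of $T$ rather than of $I-T$. Let $Tx=x/2$ for $x\le1$ and $Tx=(x+1)/2$ for $x>1$. This mapping satisfies the literal condition, and it satisfies (2) with $\eta=0$. With $u_n=x_1=2$, all iterates exceed $1$.

(b) Lemma 7 of [5] has $2s^2$ where estimate (19) there uses $s^2$. That normalization would permit $s^2=1/2$ on $\mathbb R$. Take $U=-I$, $\alpha=1$, $a=1/2$, $\gamma_n=3/2$, $t_n=1/4$, $u_n=0$ and $x_1=1$. Then (C2) holds with $s^2=1/2$, but $x_{n+1}=-\frac54(1-\alpha_n)x_n$ is unbounded.

## 5. Conclusions

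Under (C1)–(C5), the strong convergence of the generalized explicit method follows from the single inequality (7). The statement in [5] cannot be proved without correction. Suppose that the resolvent parameters are bounded away from zero and that the conventions of Sections 2 and 3 are in force. Then Theorem 1 and Examples 2 and 3 determine the valid part of its range $\eta\le\lambda$, $0\le\lambda<1$: convergence holds for all admissible spaces and mappings exactly when $\eta\le0<\lambda$. Positive $\eta$ is still covered whenever (C4) holds, for instance in Hilbert spaces when $0<\lambda\le1-\eta$.
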